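# A short proof of the convergence rates of penalized likelihood gap time hazard estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** Du (2009) obtained the rate $O_p(N^{-1}\lambda^{-1/r}+\lambda^p)$ for two penalized likelihood estimates of the gap time hazard in recurrent event data, one in a reproducing kernel Hilbert space and one in a data-adaptive subspace. We give a short proof that treats both estimates at once, using one likelihood equation and no intermediate estimate. As in the original analysis, the gap time domain is compact, the error is weighted according to the mean time at risk, and $\lambda\to0$ with $N\lambda^{2/r}\to\infty$. Du's eigenvalue, moment and smoothness conditions are unchanged, with the full range $1\le p\le2$. The boundedness condition is imposed only on the two estimates. The required moment bounds are proved with the dependence among a subject's gaps taken into account.

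**Keywords** Penalized likelihood · Recurrent event · Gap time hazard function · Asymptotic convergence rate · Galerkin approximation

## 1 Introduction

In a recurrent event study each subject may fail many times, and the hazard of the waiting time between failures is often the quantity of interest. Du (2009) estimated its logarithm $\eta_0$, a function of gap time and covariate, by penalized likelihood. The main theorem of that article concerns the minimizer $\hat\eta$ in a Hilbert space $\mathcal H$ and the computable minimizer $\hat\eta^*$ in a subspace $\mathcal H_n$ with knots at the observed events. It gives the same convergence rate for both.

The proof there follows Gu and Qiu (1993) and Gu (1996), and its linearization goes back to Silverman (1982) and Cox and O'Sullivan (1990); see also Gu (2002). It introduces the minimizer $\tilde\eta$ of a quadratic approximation and the projection $\eta^*$ of $\hat\eta$ on $\mathcal H_n$. It then bounds, in turn,

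$$\tilde\eta-\eta_0,\qquad \hat\eta-\tilde\eta,\qquad \hat\eta-\eta^*,\qquad \hat\eta^*-\eta^*.$$

The last three bounds combine five first-order conditions, and both intermediate estimates must be assumed to stay within a fixed uniform distance of $\eta_0$.

Other methods are available for related problems. Huang and Su (2021) use concavity to study penalized splines, including hazard regression, in nonrandom spline spaces and with a penalty bias corresponding to $p=1$. Rudi et al. (2015) treat least squares in random subspaces. Marteau-Ferey et al. (2019a,b) treat self-concordant losses in the full space and in random subspaces. Their sample size must be at least of order $1/\lambda$, which $N\lambda^{2/r}\to\infty$ does not ensure when $r>2$. Kalogridis (2026) studies regression M-estimates by empirical process methods, linearizing at a population counterpart of the estimate. These results do not contain Du's theorem, and we know of no proof of it other than the original.

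In this article we prove the theorem without intermediate estimates. The likelihood equation is written exactly as a linear equation for the error, with a bounded weight. It is then tested in one direction: from the projection of the *true* function on $\mathcal H_n$ to the estimate. This direction is admissible for either estimate, so one inequality gives both rates.

The ingredients have known sources. The test direction is that of Céa's lemma for Galerkin approximations (Céa 1964). The projection error is bounded by a form of the doubling argument of Schaback (1999); see also Sloan and Kaarnioja (2023). Noise and bias are measured by dual norms at the true function, as in Marteau-Ferey et al. (2019a). From Gu (1996) and Du (2009) we keep the Cauchy–Schwarz comparison of empirical and population quadratic forms, and the observation that functions orthogonal to $\mathcal H_n$ vanish at the events. Our contribution is to combine these so that the chain of four errors is unnecessary. Each ingredient is proved where it is used.

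Section 2 gives the model, the estimates and the theorem, and Sect. 3 contains some remarks. Appendix A derives two moment bounds, and Appendix B proves the theorem.

## 2 Penalized likelihood method

### 2.1 Model

There are $n$ independent subjects. Subject $i$ is followed for a time $C_i>0$ and has gap times $T_{i1},T_{i2},\dots$, with covariate $U_{ij}\in\mathcal U$ in force during gap $j$. Given $C_i$, $U_{ij}$ and the earlier pairs $(T_{ik},U_{ik})$, $k<j$, the gap time $T_{ij}$ has hazard $e^{\eta_0(t,U_{ij})}$. The covariate may depend on the subject's history.

Put $C_{ij}=C_i-\sum_{k<j}T_{ik}$, and let $\Xi_i$ be the number of indices $j$ with $C_{ij}>0$. The data are

$$X_{ij}=\min(T_{ij},C_{ij}),\qquad \delta_{ij}=I\{T_{ij}\le C_{ij}\},\qquad U_{ij},\qquad j=1,\dots,\Xi_i .$$

The total number of gaps is $N=\sum_i\Xi_i\ge n$.

As in the spline constructions of Du (2009), the observed gaps lie in a compact interval $\mathcal T=[0,\tau]$, and log hazards are measurable functions on $\mathcal T\times\mathcal U$ that are continuous in $t$. Given $C_i$ and $U_{i1}$, the time $T_{i1}$ then exceeds $\tau$ with positive probability. Hence $X_{i1}\in\mathcal T$ forces $C_i\le\tau$ almost surely, and

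$$\sum_jX_{ij}\le C_i\le\tau. \tag{1}$$

We summarize subject $i$ by an event measure and an exposure measure,

$$P_i(\varphi)=\sum_{j=1}^{\Xi_i}\delta_{ij}\varphi(X_{ij},U_{ij}),\qquad Q_i(\varphi)=\sum_{j=1}^{\Xi_i}\int_0^{X_{ij}}\varphi(t,U_{ij})e^{\eta_0(t,U_{ij})}dt,$$

and write $P=N^{-1}\sum_iP_i$ and $Q=N^{-1}\sum_iQ_i$.

### 2.2 Estimation

Let $\mathcal H=\mathcal N_J\oplus\mathcal H_J$ be a reproducing kernel Hilbert space of log hazards that contains $\eta_0$. The penalty $J$ has the finite dimensional null space $\mathcal N_J$. It equals the squared norm on the orthogonal complement $\mathcal H_J$, whose kernel is $R_J$. In our notation the penalized likelihood of Du (2009) is

$$-P(\eta)+Q(e^{\eta-\eta_0})+\frac\lambda2J(\eta), \tag{2}$$

where $\eta_0$ cancels from the middle term. The estimates $\hat\eta$ and $\hat\eta^*$ minimize (2) over $\mathcal H$ and over

$$\mathcal H_n=\mathcal N_J\oplus\operatorname{span}\{R_J((X_{ij},U_{ij}),\cdot):\delta_{ij}=1\},$$

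respectively.

### 2.3 Asymptotic convergence

Errors are measured with the finite measure

$$\omega(\varphi)=\int_{\mathcal U}m(u)\int_{\mathcal T}\varphi(t,u)e^{\eta_0(t,u)}S(t,u)\,dt,$$

where $m$ is the covariate density and $S$ is the probability of being at risk. The two loss functions are

$$V(\eta-\eta_0)=\omega\{(\eta-\eta_0)^2\},\qquad \mathrm{SKL}(\eta_0,\eta)=\omega\{(e^{\eta-\eta_0}-1)(\eta-\eta_0)\}.$$

One point of interpretation must be made explicit. Du (2009) introduces $S$ as the survival function of $T$ given $U$, but the proof there uses $\omega$ as the mean exposure measure of a gap, which involves the censoring. We need only that the two measures be comparable: for some $\kappa\ge1$ not depending on $n$,

$$\kappa^{-1}\omega(\varphi)\le\frac1n\sum_{i=1}^nE[Q_i(\varphi)]\le\kappa\,\omega(\varphi)\qquad\text{for all }\varphi\ge0. \tag{3}$$

For identically distributed subjects, the two readings of $S$ are covered as follows.

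(i) If $\omega$ is the mean exposure per gap, as the original proof requires, then $E[Q_i]=E[\Xi_i]\,\omega$. So (3) is automatic.

(ii) Suppose that $S$ is the uncensored survival function, and that the pairs $(T_{ij},U_{ij})$ are independent copies of $(T,U)$, independent of $C_i$. Then $E[Q_i]$ has density $\sum_j\mathrm{Prob}(C_{ij}>t)$ with respect to $\omega$. For $t<\tau$ this lies between $\mathrm{Prob}(C_i=\tau)$ and $E[\Xi_i]\le1/\mathrm{Prob}(T>\tau)$. So (3) holds when follow-up reaches $\tau$ with positive probability.

Under the second reading some restriction on censoring is unavoidable. For cubic splines on $[0,1]$ with $C_i\equiv1/2$, the estimate $\hat\eta$ is linear on $[1/2,1]$, so it cannot converge in $V$ to $\eta_0(t)=t^2$.

The conditions of the theorem are as follows.

*Condition 1:* $V$ is completely continuous with respect to $J$.

As in the original eigenvalue analysis, $V$ is understood to be finite and positive definite on $\mathcal H$. It is then bounded, by the closed graph theorem, and $V+J$ is equivalent to the squared norm of $\mathcal H$ because $\mathcal N_J$ is finite dimensional. Under Condition 1 the spectral theorem (Weinberger 1974) gives eigenvalues $\pi_\nu\ge0$ and eigenfunctions $\zeta_\nu$, orthonormal for $V$, such that every $f\in\mathcal H$ satisfies

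$$f=\sum_\nu f_\nu\zeta_\nu,\qquad V(f)=\sum_\nu f_\nu^2,\qquad J(f)=\sum_\nu\pi_\nu f_\nu^2 ,$$

where $f_\nu=\omega(f\zeta_\nu)$. The first series converges in $\mathcal H$, hence pointwise. The coefficients of $\eta_0$ are denoted by $\eta_{\nu,0}$.

*Condition 2:* There are $\beta>0$ and $r>1$ with $\pi_\nu>\beta\nu^r$ for all large $\nu$.

*Condition 3:* There are constants $0<c_1\le1\le c_2$ such that, with probability tending to one, both $\eta=\hat\eta$ and $\eta=\hat\eta^*$ exist and satisfy $c_1\le e^{\eta-\eta_0}\le c_2$ on $\{S>0\}$.

*Condition 4:* There is $c_3<\infty$ with $\omega(\zeta_\nu^2\zeta_\mu^2)\le c_3$ and $\omega(\zeta_\nu^2\zeta_\mu^2e^{\eta_0})\le c_3$ for all $\nu,\mu$.

*Condition 5:* For some $p\in[1,2]$, the sum $\sum_\nu\pi_\nu^p\eta_{\nu,0}^2$ is finite.

Conditions 1, 2, 4 and 5 are those of Du (2009). Condition 3 is implied by its counterpart there, which imposes the same bounds on a convex set that also contains $\tilde\eta$ and $\eta^*$. The further assumption made there on products of the gap time counting processes is not needed.

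**Theorem 1** *In the setting above, including (3), assume Conditions 1–5. Let $n\to\infty$ and $\lambda\to0$ with $N\lambda^{2/r}\to\infty$ in probability. Then, for both $\eta=\hat\eta$ and $\eta=\hat\eta^*$,*

$$(V+\lambda J)(\eta-\eta_0)=O_p(N^{-1}\lambda^{-1/r}+\lambda^p),\qquad \mathrm{SKL}(\eta_0,\eta)=O_p(N^{-1}\lambda^{-1/r}+\lambda^p).$$

The proof occupies the two appendices.

## 3 Discussion

Two choices shorten the proof. First, the identity $e^d-1=wd$ for the error $d$ leaves no remainder, so $\tilde\eta$ and the comparison with it disappear. Second, projecting $\eta_0$ instead of $\hat\eta$ lets Condition 5 bound the projection error directly. The likelihood is never evaluated at the projection, so no uniform bound on the projection is required. Condition 3 for the estimates themselves remains an assumption, as in the original theorem.

The proof uses only that the space of minimization is a linear subspace of $\mathcal H$ containing $\mathcal H_n$. It therefore applies to any such space, even a data-dependent one, whose minimizer satisfies Condition 3.

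We write the proof for nonrandom $\lambda$. Multiplying $\lambda$ by a random factor that is $O_p(1)$, together with its reciprocal, changes the quantities $c$ and $s$ in Lemma 2 by $O_p(1)$ factors. The rest of the argument is pathwise. Thus $\lambda$ may also be a power of $N$, such as $N^{-r/(pr+1)}$.

## Appendix A: derivation of moment bounds

Write $\bar Q=N^{-1}\sum_iE[Q_i]$. The first bound below rests on the usual variance identity for counting processes; for its gap time form see Gill (1980) and Peña et al. (2001). The second comes from applying the Cauchy–Schwarz inequality to a subject's whole follow-up, which requires no independence between gaps.

**Lemma 1** *Under (3), $N/n=O_p(1)$. If $\varphi$ is continuous in $t$ and $\omega(\varphi^2)<\infty$, then*

$$E[\{(P-Q)(\varphi)\}^2]\le\frac{\kappa}{n}\,\omega(\varphi^2),\qquad E[\{(Q-\bar Q)(\varphi)\}^2]\le\frac{\kappa\tau}{n}\,\omega(\varphi^2e^{\eta_0}). \tag{4}$$

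*Proof* Fix $i$, and let $E_j$ denote expectation given $C_i$, $U_{ij}$ and the earlier pairs $(T_{ik},U_{ik})$. These variables determine the event $\{j\le\Xi_i\}$. On this event, for any continuous function $\psi(t)$ determined by them,

$$E_j[\delta_{ij}\psi(X_{ij})]=E_j\int_0^{X_{ij}}\psi(t)e^{\eta_0(t,U_{ij})}dt, \tag{5}$$

since both sides equal the integral of $\psi$ over $[0,C_{ij}]$ against the conditional density of $T_{ij}$. Taking $\psi=1$ and summing over $j$ gives $E[\Xi_i]\le1+E[Q_i(1)]$. By (3), $E[N]\le n\{1+\kappa\omega(1)\}$, which proves the first claim.

Let $a_j$ and $b_j$ be the $j$th terms of $P_i(\varphi)$ and $Q_i(\varphi)$, set to zero for $j>\Xi_i$. Apply (5) with $\psi(t)$ equal in turn to

$$\varphi(t,U_{ij}),\qquad 2\varphi(t,U_{ij})\int_0^t\varphi(v,U_{ij})e^{\eta_0(v,U_{ij})}dv,\qquad \varphi(t,U_{ij})^2 .$$

This gives $E_j[a_j-b_j]=0$, $\ 2E_j[a_jb_j]=E_j[b_j^2]$, and $\sum_jE[a_j^2]=E[Q_i(\varphi^2)]<\infty$. So the $a_j-b_j$ are martingale differences in $j$ with $E[(a_j-b_j)^2]=E[a_j^2]$. Their sum $(P_i-Q_i)(\varphi)$ has mean zero and variance $E[Q_i(\varphi^2)]$.

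Next, (1) and the Cauchy–Schwarz inequality give

$$Q_i(\varphi)^2\le\tau\,Q_i(\varphi^2e^{\eta_0}),$$

so $Q_i(\varphi)$ has variance at most $\tau E[Q_i(\varphi^2e^{\eta_0})]$. Adding the variances over the independent subjects, and using $N\ge n$ and (3), yields both bounds in (4). □

## Appendix B: proof of asymptotic convergence

Write $\|f\|^2=(V+\lambda J)(f)$.

**Lemma 2** *Assume (3) and Conditions 1, 2 and 4, and let $\lambda\to0$ with $N\lambda^{2/r}\to\infty$ in probability. There are random variables $c=O_p(1)$ and $s\ge0$, with $s^2=O_p(N^{-1}\lambda^{-1/r})$, such that with probability tending to one the following hold for all $f\in\mathcal H$:*

$$|(P-Q)(f)|\le s\|f\|, \tag{6}$$

$$c^{-1}\|f\|^2\le W(f^2)+\lambda J(f)\le c\|f\|^2\qquad\text{for }W=P\text{ and }W=Q. \tag{7}$$

*Proof* The functions $e_\nu=(1+\lambda\pi_\nu)^{-1/2}\zeta_\nu$ form an orthonormal basis for $\|\cdot\|$. By Condition 2,

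$$D=\sum_\nu\frac1{1+\lambda\pi_\nu}\le O(1)+\int_0^\infty\frac{dx}{1+\lambda\beta x^r}=O(\lambda^{-1/r}).$$

Since $N/n=O_p(1)$, the hypothesis on $\lambda$ gives $D^2/n\to0$. Define $c=2\kappa N/n$ and

$$s^2=\sum_\nu\{(P-Q)(e_\nu)\}^2,\qquad \varepsilon^2=\sum_{\nu,\mu}\Big[\{(P-Q)(e_\nu e_\mu)\}^2+\{(Q-\bar Q)(e_\nu e_\mu)\}^2\Big].$$

By (4) and Condition 4,

$$E[s^2]\le\kappa D/n,\qquad E[\varepsilon^2]\le\kappa(1+\tau)c_3D^2/n\to0.$$

Thus $s$ has the stated order, and the event $\{2\varepsilon\le1/c\}$ has probability tending to one.

Let $f$ be a finite combination of the $e_\nu$. The Cauchy–Schwarz inequality in its coefficients gives (6), and also $|(W-\bar Q)(f^2)|\le2\varepsilon\|f\|^2$. By (3),

$$(2/c)\|f\|^2\le\bar Q(f^2)+\lambda J(f)\le(c/2)\|f\|^2 .$$

As $c\ge2$, (7) follows on the event above.

For general $f$, the partial sums of its expansion converge to $f$ in $\|\cdot\|$ and pointwise. By (7) they are Cauchy in $L^2(W)$, so they converge to $f$ in $L^2(W)$, and in $L^1(W)$ because $W$ is finite. Hence (6) and (7) pass to the limit. □

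*Proof of Theorem 1* Work on the event where (6), (7) and the bounds of Condition 3 hold. By (3), $Q$ is almost surely carried by $\{S>0\}$.

*Step 1: Bias and Projection.* Put $\gamma^2=\lambda^p\sum_\nu\pi_\nu^p\eta_{\nu,0}^2$, which is $O(\lambda^p)$ by Condition 5. For $x\ge0$ we have $x^2/(1+x)\le\min(x,x^2)\le x^p$. Therefore, for all $f\in\mathcal H$,

$$|\lambda J(\eta_0,f)|\le\Big\{\sum_\nu\frac{(\lambda\pi_\nu)^2}{1+\lambda\pi_\nu}\eta_{\nu,0}^2\Big\}^{1/2}\|f\|\le\gamma\|f\|. \tag{8}$$

Let $h$ be the component of $\eta_0$ orthogonal to $\mathcal H_n$ in the inner product of $\mathcal H$. Since $\mathcal N_J\subset\mathcal H_n$, we have $h\in\mathcal H_J$ and $J(f,h)=0$ for all $f\in\mathcal H_n$. Taking $f=\eta_0-h$ gives $J(h)=J(\eta_0,h)$. Taking $f=R_J((X_{ij},U_{ij}),\cdot)$ shows that $h$ vanishes at every observed event, so $P(h^2)=0$. By (7) with $W=P$ and by (8),

$$\|h\|^2\le c\lambda J(h)=c\lambda J(\eta_0,h)\le c\gamma\|h\|,\qquad\text{so that}\qquad\|h\|\le c\gamma. \tag{9}$$

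*Step 2: Likelihood Equation.* Let $\eta$ be either estimate, and put $d=\eta-\eta_0$. Then $e^d-1=wd$, where $w=\int_0^1e^{vd}dv$ lies in $[c_1,c_2]$ on $\{S>0\}$. By (7) with $W=Q$, the symmetric bilinear form $B(f_1,f_2)=Q(wf_1f_2)+\lambda J(f_1,f_2)$ satisfies

$$(c_1/c)\|f\|^2\le B(f,f)\le c_2c\|f\|^2. \tag{10}$$

Since $\eta_0-h\in\mathcal H_n$, the function

$$g=d+h=\eta-(\eta_0-h)$$

belongs to the space over which $\eta$ minimizes (2). The derivative of (2) at $\eta$ in the direction $g$ therefore vanishes:

$$-P(g)+Q(e^dg)+\lambda J(\eta,g)=0.$$

Differentiation under the finitely many integrals is justified by continuity in $t$. Substituting $e^d=1+wd$ and $\eta=\eta_0+d$ turns this equation into

$$B(d,g)=(P-Q)(g)-\lambda J(\eta_0,g).$$

By (6), (8), (10) and the Cauchy–Schwarz inequality for $B$,

$$(c_1/c)\|g\|^2\le B(g,g)=B(d,g)+B(h,g)\le(s+\gamma+c_2c\|h\|)\,\|g\|.$$

Together with (9), this yields

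$$\|d\|\le\|g\|+\|h\|\le(c/c_1)(s+\gamma+c_2c^2\gamma)+c\gamma .$$

Since $c=O_p(1)$, we obtain $\|d\|^2=O_p(N^{-1}\lambda^{-1/r}+\lambda^p)$. Finally,

$$\mathrm{SKL}(\eta_0,\eta)=\omega(wd^2)\le c_2\|d\|^2,$$

which gives the same rate for the second loss. □
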